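# A Short Proof of the Stability of Gibbs Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the stability theorem of Baek, Aquino and Mukherjee for Gibbs posteriors in inverse problems. The theorem bounds the Kullback–Leibler divergence between two posteriors, in both directions, by the squared distance between their datasets. The usual argument estimates the change in the loss and the change in the normalizing constant separately, and reaches only the first power of the distance. When the two are kept together, the inequality $\log x\le x-1$ turns their sum into a Taylor remainder of $e^{-x}$, and both powers follow at once. We also give a direct proof of the accompanying consistency theorem, without its exponential moment condition.

## 1. Introduction

A Gibbs posterior updates a prior with a loss function in place of a negative log-likelihood (Jiang and Tanner, 2008; Bissiri et al., 2016). It is useful in inverse problems where the noise distribution is unknown. To serve as a solution of such a problem, it should change little when the data change little.

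Baek, Aquino and Mukherjee (2022), henceforth BAM, make this precise in their Theorem 1, which we take as their main theorem. It gives a Kullback–Leibler (KL) bound that is quadratic in the perturbation of the data, and a Hellinger bound that never exceeds 1. Their other principal result, Theorem 4, states that the posterior concentrates on the minimizers of the expected loss. This paper proves both from elementary facts.

### 1.1. Contributions

1. We derive the stability theorem from one inequality, Lemma 1, whose proof consists of $\log x\le x-1$ and Taylor's theorem. We never estimate the difference of the two normalizing constants, and we do not need the Bretagnolle–Huber inequality.
2. The proof gives the quadratic bound that BAM state. The estimates in their appendix are linear in the perturbation, and the square appears in the concluding display without further argument. We also show by example that the quadratic bound requires more than a first moment of the Lipschitz constant of the loss.
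3. We prove the consistency theorem by comparing two small balls, for every value of the regularization parameter. The mechanism here is classical, and we claim only a shorter route to BAM's statement.

### 1.2. Prior work

Hellinger stability of Bayes posteriors was established by Cotter et al. (2009) and Stuart (2010). The closest general result for the KL divergence is Theorem 11 of Sprungk (2020), which is linear in the $L^1$ distance between the negative log-likelihoods. Its proof writes the divergence as an expected difference of losses plus a log-ratio of normalizing constants. It bounds each term in absolute value, using a Lipschitz estimate for the logarithm and a separate estimate for the difference of the constants. BAM, Wynne (2023), and Cvetković and Lie (2025) use the same splitting. The two terms cancel to first order, so the splitting loses the quadratic rate.

Second-order behavior of the KL divergence is well known. For surrogate forward models, see Birolleau et al. (2014) and Yan and Zhang (2017). A standard route to it joins the two measures by an exponential family, differentiates the log-partition function twice, and controls a variance along the path. Our proof needs no intermediate measures and no differentiation under the integral sign.

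Our use of $\log x\le x-1$ is borrowed. It is the variational bound for entropy behind the perturbation lemma of Holley and Stroock (1987). The entropy method for concentration inequalities also follows this bound with a quadratic estimate of the exponential (Boucheron et al., 2013, Chapters 4 and 6). Our observation is that, for nonnegative losses, this device reduces posterior stability to a pointwise inequality.

Consistency under misspecification goes back to Berk (1966); see also Bunke and Milhaud (1998). BAM deduce their version from the test functions of Kleijn and van der Vaart (2012). Miller (2021) and Martin and Syring (2022) avoid tests through equicontinuity or uniform convergence of the empirical risk. We use the covering argument of Wald (1949), which under a Lipschitz condition needs only the scalar strong law of large numbers.

### 1.3. Outline of the Paper

Section 2 sets out the model and assumptions, and Section 3 states the results. Section 4 gives the example concerning moments, and Section 5 is a brief discussion. The proofs are in the Appendix.

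## 2. Gibbs Posteriors

### 2.1. Notations

The parameter space $\Theta\subset\mathbb R^m$ and the observation space $\mathcal Y\subset\mathbb R^d$ are Borel sets, and $\|\cdot\|$ is the Euclidean norm. All functions are measurable, and $x\vee y=\max\{x,y\}$. For equivalent probability measures $\mu,\nu$, write

$$
D_{KL}(\mu\|\nu)=\int\log\frac{d\mu}{d\nu}\,d\mu,
\qquad
d_H^2(\mu,\nu)=1-\int\sqrt{\frac{d\nu}{d\mu}}\,d\mu .
$$

Thus $d_H\le1$, as in BAM.

### 2.2. Framework and Assumptions

Fix a prior $\rho_0$ on $\Theta$, a sampling distribution $\mathbb P$ on $\mathcal Y$, and a loss $L:\Theta\times\mathcal Y\to\mathbb R$. Given data $y_1,\dots,y_n$ and a regularization parameter $W>0$, the Gibbs posterior is the probability measure

$$
\hat\rho_n^W(d\theta)\propto\exp\Big\{-W\sum_{i=1}^nL(\theta,y_i)\Big\}\,\rho_0(d\theta).
$$

**Assumption 1.** The loss has the following properties.

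(i) $L\ge0$.

(ii) $L\in L^1(\rho_0\otimes\mathbb P)$.

(iii) For each $r>0$ there is a positive function $C_1(r,\cdot)\in L^1(\mathbb P)$ such that

$$
|L(\theta_1,y)-L(\theta_2,y)|\le C_1(r,y)\|\theta_1-\theta_2\|
\quad\text{if }\|\theta_1\|,\|\theta_2\|<r .
$$

(iv) For each $r>0$ there is a positive function $C_2(r,\cdot)$, with $e^{C_2(r,\cdot)}\in L^1(\rho_0)$, such that

$$
|L(\theta,y_1)-L(\theta,y_2)|\le C_2(r,\theta)\|y_1-y_2\|
\quad\text{if }\|y_1\|,\|y_2\|<r .
$$

**Remark 1.** These conditions are contained in Assumption 1 of BAM. There the integrability condition in (iv) is printed as "$\exp(C_2(\theta))\equiv C_2(r,\theta)\in L^1$", which we read as an exponential moment of the Lipschitz constant. One could instead read it as a first moment. Under that weaker reading our proof still gives their Hellinger bound and the linear KL bound, but the quadratic KL bound is false (Section 4).

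The next assumption is needed only for consistency.

**Assumption 2.** Every nonempty relatively open subset of $\Theta$ has positive prior mass.

This is the property that BAM extract from their assumption of a positive prior density. Their Lipschitz condition on the log-density is not needed.

## 3. Theoretical Analysis

### 3.1. Continuity in Data

The following is Theorem 1 of BAM. Their statement consists of (1) with $q=2$, together with (2).

**Theorem 1.** *Suppose Assumption 1 holds, and let $r>0$. There are constants $a,b$, depending only on $\rho_0$, $r$ and the fixed loss, with the following property. Let $n\ge1$ and $W>0$, and let $\boldsymbol y_1,\boldsymbol y_2\in\mathcal Y^n$ satisfy $\|y_{j,i}\|<r$ for all $i,j$. Then their posteriors satisfy, for $q=1$ and for $q=2$,*

$$
D_{KL}(\hat\rho_{n,1}^W\|\hat\rho_{n,2}^W)\vee D_{KL}(\hat\rho_{n,2}^W\|\hat\rho_{n,1}^W)
\le aW(1+e^{bnW})^2\sum_{i=1}^n\|y_{1,i}-y_{2,i}\|^q. \tag{1}
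$$

*Moreover,*

$$
d_H^2(\hat\rho_{n,1}^W,\hat\rho_{n,2}^W)
\le\sqrt{1-\exp\Big\{-aW(1+e^{bnW})^2\sum_{i=1}^n\|y_{1,i}-y_{2,i}\|\Big\}}. \tag{2}
$$

The proof substitutes the two cumulative losses into the following inequality.

**Lemma 1.** *Let $\Phi_1,\Phi_2\in L^1(\rho_0)$ be nonnegative. Put $Z_j=\int e^{-\Phi_j}d\rho_0$ and $d\mu_j=Z_j^{-1}e^{-\Phi_j}d\rho_0$. Then, for $q=1$ and for $q=2$,*

$$
D_{KL}(\mu_1\|\mu_2)\le\frac1{qZ_1}\int|\Phi_2-\Phi_1|^q\,d\rho_0 .
$$

### 3.2. Statistical Consistency

Now let $y_1,y_2,\dots$ be independent with law $\mathbb P$. Write $R(\theta)=\int L(\theta,y)\,\mathbb P(dy)$, and let $\Theta^*$ be the set of minimizers of $R$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\Theta$ is compact. Then $\Theta^*\ne\emptyset$. For every $W>0$ and every open $U\supset\Theta^*$,*

$$
\hat\rho_n^W(\Theta\setminus U)\to0\quad\text{almost surely.}
$$

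**Remark 2.** This contains Theorem 4 of BAM, which restricts $W$ to an interval $(0,\bar W)$ and also assumes that $C_1(r,y)e^{\bar WL(\theta^*,y)}$ is $\mathbb P$-integrable for a minimizer $\theta^*$.

## 4. Toy Example

We show that (1) can fail for $q=2$ if $C_2$ is merely integrable. The proofs do not depend on this example. Take

$$
\Theta=\mathbb R,\qquad \rho_0(d\theta)=\tfrac12e^{-|\theta|}d\theta,\qquad
\mathcal Y=[0,1],\qquad L(\theta,y)=\min\{1,\,ye^{2|\theta|/3}\}.
$$

The prior has a Lipschitz log-density. The loss takes values in $[0,1]$ and is $\tfrac23$-Lipschitz in $\theta$. It is Lipschitz in $y$ with constant $C_2(\theta)=e^{2|\theta|/3}$, and $\int C_2\,d\rho_0=3$.

Let $n=W=1$, and compare the observations $0$ and $t\in(0,1)$. The first posterior is $\rho_0$. Call the second $\mu_t$, and put $\Phi=L(\cdot,t)$ and $Z=\int e^{-\Phi}d\rho_0$. Then

$$
D_{KL}(\rho_0\|\mu_t)=\int(e^{-\Phi}-1+\Phi)\,d\rho_0+(\log Z+1-Z).
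$$

The integrand is nonnegative, and it equals $e^{-1}$ on the set $\{\Phi=1\}$, which has prior mass $t^{3/2}$. The last term is $O(t^2)$ as $t\to0$, because $0\le1-Z\le\int\Phi\,d\rho_0\le3t$. Hence

$$
D_{KL}(\rho_0\|\mu_t)\ge e^{-1}t^{3/2}-O(t^2),
$$

and no bound proportional to $t^2$ is possible.

## 5. Discussion

The proof of (1) with exponent $q$ uses only the $q$-th moment of $C_2$. Theorem 1 therefore holds with square integrability in place of the exponential moment. It does not use Assumption 1(iii) or any structure on $\Theta$, so it also applies to priors on function spaces.

Lemma 1 does not depend on the source of the perturbation. It can equally be applied to a change in $W$ or to a discretization of the forward model, the two other perturbations that BAM consider.

## Appendix A. Proofs

### Proof of Lemma 1

Put $\Delta=\Phi_2-\Phi_1$. Since $\log x\le x-1$,

$$
D_{KL}(\mu_1\|\mu_2)=\log\frac{Z_2}{Z_1}+\int\Delta\,d\mu_1
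\le\frac1{Z_1}\int\big[e^{-\Phi_2}-e^{-\Phi_1}+e^{-\Phi_1}\Delta\big]\,d\rho_0 .
$$

The bracket is the Taylor remainder $f(\Phi_2)-f(\Phi_1)-f'(\Phi_1)\Delta$ of $f(x)=e^{-x}$ on $[0,\infty)$. It is at most $|\Delta|$ because $-1\le f'\le0$, and at most $\Delta^2/2$ because $f''\le1$. ∎

### Proof of Theorem 1

Set

$$
a=\max_{q=1,2}\int C_2(r,\theta)^q\,\rho_0(d\theta),
\qquad
b=1+\sup_{y\in\mathcal Y,\ \|y\|<r}\int L(\theta,y)\,\rho_0(d\theta).
$$

The constant $a$ is finite by (iv). By (ii) and Fubini's theorem, $L(\cdot,y_0)\in L^1(\rho_0)$ for some $y_0\in\mathcal Y$. Fix $s>r\vee\|y_0\|$. Then (iv) gives $L(\cdot,y)\le L(\cdot,y_0)+2sC_2(s,\cdot)$ whenever $\|y\|<r$, so $b$ is finite too.

Let $\Phi_j=W\sum_iL(\cdot,y_{j,i})$, so that $\mu_j=\hat\rho_{n,j}^W$, and let $S_q=\sum_i\|y_{1,i}-y_{2,i}\|^q$. Jensen's inequality gives $Z_1\ge e^{-bnW}$, and (iv) gives $|\Phi_2-\Phi_1|\le WS_1C_2(r,\cdot)$. By Lemma 1,

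$$
D_{KL}(\mu_1\|\mu_2)\le a\,e^{bnW}(WS_1)^q\le aWe^{2bnW}S_q .
$$

The last step is immediate for $q=1$. For $q=2$ it follows from $S_1^2\le nS_2$ and $nW\le e^{bnW}$, which holds because $b\ge1$. Exchanging the datasets gives the same bound in the other direction, and (1) follows.

By Jensen's inequality again,

$$
1-d_H^2(\mu_1,\mu_2)=\int\exp\Big\{-\tfrac12\log\frac{d\mu_1}{d\mu_2}\Big\}\,d\mu_1
\ge e^{-D_{KL}(\mu_1\|\mu_2)/2}\ge e^{-D_{KL}(\mu_1\|\mu_2)} .
$$

Now (2) follows from (1) with $q=1$ and the inequality $x\le\sqrt x$ on $[0,1]$. ∎

### Proof of Theorem 2

Fix $r>\max_{\theta\in\Theta}\|\theta\|$, and put $C=C_1(r,\cdot)$ and $c=\int C\,d\mathbb P$. By (ii) and Fubini's theorem, $R$ is finite at some point. By (iii), it is then finite everywhere and $c$-Lipschitz. It therefore attains its minimum at some $\theta^*\in\Theta$.

Given $\theta\in\Theta\setminus U$, choose $\delta>0$ with $2\delta c<R(\theta)-R(\theta^*)$. The variables

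$$
X_i=L(\theta,y_i)-L(\theta^*,y_i)-2\delta C(y_i)
$$

are i.i.d. and integrable, with positive mean. Let $B$ and $B^*$ be the open balls in $\Theta$ of radius $\delta$ about $\theta$ and $\theta^*$. By (iii), we have $L(\cdot,y)\ge L(\theta,y)-\delta C(y)$ on $B$ and $L(\cdot,y)\le L(\theta^*,y)+\delta C(y)$ on $B^*$. Since $\rho_0(B^*)>0$,

$$
\hat\rho_n^W(B)\le\frac{\hat\rho_n^W(B)}{\hat\rho_n^W(B^*)}
\le\frac{1}{\rho_0(B^*)}\exp\Big\{-W\sum_{i=1}^nX_i\Big\}.
$$

The right side tends to $0$ almost surely, by the strong law of large numbers. Finitely many such balls $B$, chosen independently of the data, cover the compact set $\Theta\setminus U$. ∎
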